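# The Optimal Rate of Domain-Size Generalization in Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a Markov Logic Network (MLN) on $n$ constants is from the marginal of an MLN on $n+m$ constants. Chen, Weitkämper and Malhotra bound the log-ratio of the two distributions by the weight of all ground formulas joining observed and unobserved constants. For a two-variable MLN with unary and binary predicates, their bound has order $nm$. We replace it by $\frac{nm}{n+m}(\log n+t)$, outside a set of worlds of probability $e^{-t}$. For predicates of arity up to $r$, we obtain $\frac{m}{n+m}n^{r-1}(\log n+t)$, up to a factor measuring the strength of the MLN, after explicitly rescaling the formulas with more than $r$ variables. The weights need not be small. The KL divergence obeys the corresponding bound, and we show that the rate is optimal for every $m\ge1$. The results cover all Domain-Size Aware MLNs and dense Exponential Random Graph Models.

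## 1 Introduction

Relational models are usually fitted to a fragment of a network and then applied to the whole. Most are not *projective*: the model on the fragment differs from the marginal of the model on the whole [12,19]. So *how much likelihood is lost by ignoring the unobserved part of the domain?*

Chen, Weitkämper and Malhotra [5] give a general answer for MLNs. Their main theorem says that the two distributions agree within a factor $\Delta$, obtained by giving every tuple that crosses the boundary of the sample its extreme weight. This bound can be attained on very improbable worlds. We show that it is far from the truth on the worlds that the model generates.

Let $r\ge2$ bound the arity of the predicates. For an MLN whose strength (Definition 1) is bounded, the exponents compare as follows in the worst case.

| | Chen et al. [5] | This paper |
|---|---|---|
| Log-ratio | $nm(n+m)^{r-2}$, on all worlds | $\frac{m}{n+m}n^{r-1}(\log n+t)$, with probability $1-e^{-t}$ |
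| KL divergence | $nm(n+m)^{r-2}$ | $\frac{m}{n+m}n^{r-1}\log n$ |

For fixed $t$, the gain has order at least $n/\log n$ for every $m$, and the new bounds stay finite as $m\to\infty$. Formulas with at most $r$ variables keep their weights, and the others are rescaled. We show that neither the rescaling nor the exceptional worlds can be avoided. Theorems 1 and 2 give the upper bounds for MLNs of any strength, and Theorem 3 gives the matching lower bound.

## 2 Related work

Shalizi and Rinaldo [19] and Jaeger and Schulte [12] showed that projectivity is rare. Malhotra and Serafini [16] characterized it for two-variable MLNs. Kuželka et al. [14] transfer formula frequencies between domain sizes. Mittal et al. [17] introduced Domain-Size Aware MLNs (DA-MLNs), which scale the weights with the domain. Limit probabilities in scaled and unscaled MLNs are studied in [13,20,21]. To our knowledge, [5] is the best previous bound on the likelihood ratio for general MLNs.

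For Exponential Random Graph Models (ERGMs), the log-partition function has a variational approximation [3,4], with error $O(n^{3/2})$ by the results of Eldan [8] and Augeri [1]. Through inequality (4) below, this gives a KL bound of order $n^{3/2}$. Our bound in that case is $\frac{nm}{n+m}\log n$. It rests on comparing two consecutive domain sizes directly.

We use several known ideas. Dual total correlation is due to Han [10], and Austin [2] relates it to covering numbers of gradients. Our covering combines the greedy argument of Frieze and Kannan [9] with the repeated halving used for attractors [15]. Observing through Gaussian noise follows stochastic localization [7,8]. Conditionally independent copies are standard in entropy inequalities [22], and constants are also duplicated in [14]. Proposition 2 is a Hoeffding decomposition.

## 3 Background

### 3.1 Basic Definitions

We write $[j]=\{1,\dots,j\}$, and $\langle j\rangle^k$ for the $k$-subsets of $[j]$, viewed as increasing tuples. Fix a finite relational language with arities between $1$ and $r$, where $r\ge2$. Formulas are quantifier-free and have at most $d\ge r$ variables. Throughout,
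$$n\ge d,\qquad m\ge1,\qquad N=n+m.$$
The letter $C$ denotes positive constants that depend only on the language, $r$ and $d$. The same holds for the constants in $O(\cdot)$.

### 3.2 First-Order Logic

A *world* $\omega\in\Omega^{(j)}$ assigns a truth value to each ground atom over $[j]$. Its restriction to a set $T$ of constants is $\omega_T$, and we identify $T$ with $[|T|]$ in increasing order. The marginal of a distribution $P$ on $[n]$ is $P{\downarrow}[n]$.

A *site* is a set $e\in\langle j\rangle^r$. The variable $X_e$ records the atoms whose set of constants is exactly $e$, and takes values in a fixed finite alphabet $A$. The remaining atoms form the *lower part* $\omega^\circ$. There are $O(j^{r-1})$ of them, and $O(j^{r-2})$ contain a given constant.

### 3.3 Entropy

We write $\mathrm{Ent}$ for Shannon entropy. The *Gibbs principle* states that $\log\sum_\omega e^{H(\omega)}\ge \mathbb E_P H+\mathrm{Ent}(P)$, with equality for $P\propto e^H$. *Shearer's inequality* [6] states that if an independent random index set $T$ contains every coordinate of $Y$ with probability at least $\theta$, then $\mathbb E_T\,\mathrm{Ent}(Y_T)\ge\theta\,\mathrm{Ent}(Y)$.

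## 4 Learning in Markov Logic

An MLN $\Phi$ is a finite set of weighted formulas [18]. As in [5], distinct variables are grounded to distinct constants, which loses no generality. For $\alpha\in\Omega^{(k)}$, let $\log w_k(\alpha)$ be the total weight of the true groundings in $\alpha$ of the formulas with $k$ variables. Then
$$P^{(j)}_\Phi(\omega)\propto\prod_{k\le d}\ \prod_{c\in\langle j\rangle^k}w_k(\omega_c).$$
A learner who observes $n$ of the $N$ constants should use the likelihood
$$Q=P^{(N)}_\Phi{\downarrow}[n],$$
but in practice uses an MLN on $[n]$. Put $\delta_k=\log(\max w_k/\min w_k)$. Theorem 1 of [5] states that
$$\Delta^{-1}P^{(n)}_\Phi\le Q\le\Delta P^{(n)}_\Phi,\qquad \log\Delta=\sum_{k\le d}\delta_k\sum_{i=1}^{k-1}\binom ni\binom m{k-i}.\tag{1}$$
Two examples show what an improvement must allow for.

**Example 1.** Give $U(x)\wedge U(y)$ weight $1$, so that $\log\Delta=2nm$. The event that $U$ is false throughout $[n]$ has probability at most $2^me^{-n(n-1)-2nm}$ under $Q$, and at least $2^{-n}e^{-n(n-1)}$ under $P^{(n)}_\Phi$. The ratio is at most $2^N/\Delta$. So the order of the exponent in (1) cannot be improved on all worlds.

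**Example 2.** Conjoin $R(x_1,\dots,x_r)$ with a tautology in a further variable, and give it weight $1/(N-r)$. The $R$-atoms with distinct constants are independent. Their log-odds are $1$ under $Q$ and $(n-r)/(N-r)$ under $P_\Phi^{(n)}$. For $m\ge n$, unchanged weights therefore give a KL divergence of order $n^r$.

**Definition 1.** The *rescaled MLN* $\Phi^*$ multiplies the weight of each formula with $k>r$ variables by
$$s_k=\binom{N-r}{k-r}\Big/\binom{n-r}{k-r}$$
and keeps the other weights. The *strength* of $\Phi$ is
$$\beta=1+\sum_{k\le r}\delta_k+\sum_{k>r}\binom{N-r}{k-r}\delta_k.$$
We also set
$$\Lambda=\beta\,\frac mN\,n^{r-1},\qquad \kappa_j=\min\{\beta\log j,\ \sqrt{j\log j}\}.$$

Note that $\Lambda\ge2/3$ and $\log j\le\kappa_j\le j$. If $d=r$, then $\Phi^*=\Phi$ and $\beta$ does not depend on the domain. If $d>r$, then $\beta$ stays bounded when the weights of $k$-variable formulas are $O(N^{r-k})$ for $k>r$, as in DA-MLNs.

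## 5 Markov Logic Across Domain Sizes

We place the two MLNs in one family, and then study the effect of adding one constant.

Let $\gamma_j=\binom jr/\binom jd$. Given an isomorphism-invariant function $h$ on $\Omega^{(d)}$, define for $j\ge d$ and $\omega\in\Omega^{(j)}$
$$H(\omega)=\gamma_j\sum_{c\in\langle j\rangle^d}h(\omega_c),\qquad P_j(\omega)=\frac{e^{H(\omega)}}{Z_j},\qquad f_j=\frac{\log Z_j}{\binom jr},$$
where $Z_j$ normalizes $P_j$.

**Lemma 1.** *There is such an $h$, with $0\le h\le C\beta$, for which $P_N=P_\Phi^{(N)}$ and $|\log P_n-\log P^{(n)}_{\Phi^*}|\le C\Lambda$ on every world.*

*Proof.* Take
$$h(\alpha)=\sum_{k\le d}\frac{\binom Nk}{\binom Nr\binom dk}\sum_{c\in\langle d\rangle^k}\log\frac{w_k(\alpha_c)}{\min w_k}.$$
On $j$ constants, the coefficient of $\log w_k(\omega_c)$ in $H$ is $\binom jr\binom Nk/\big(\binom Nr\binom jk\big)$. For $j=N$ it equals $1$. For $j=n$ it equals $s_k$ if $k>r$, and $1$ if $k=r$. If $k<r$, it equals $\prod_{i=k}^{r-1}\frac{n-i}{N-i}=1-O(m/N)$. Up to an additive constant, the two log-weights on $[n]$ thus differ by at most $C\frac mN\sum_{k<r}n^k\delta_k\le C\Lambda$. ∎

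We fix this $h$ from now on. Then $0\le f_j\le C\beta$.

**Lemma 2.** *Let $G(T)=\gamma_{|T|}\sum_{c\subseteq T,|c|=d}\psi(c)$, where $|\psi|\le C\beta$. If $|T|=j\ge d$ and $u,v\notin T$ are distinct, then*
$$|G(T\cup\{u,v\})-G(T\cup\{u\})-G(T\cup\{v\})+G(T)|\le C\beta j^{r-2}.$$

*Proof.* The rational function $\gamma_j$ and its first and second differences are $O(j^{r-d})$, $O(j^{r-d-1})$ and $O(j^{r-d-2})$. They are the coefficients of the $d$-sets containing both, one and neither of $u,v$. There are $O(j^{d-2})$, $O(j^{d-1})$ and $O(j^d)$ such sets, respectively. ∎

The next lemma says that the entropy of a world is almost the sum of the conditional entropies of its sites. We prove it in the appendix.

**Lemma 3.** *For $\omega\sim P_j$, with $X_{-e}$ denoting all sites other than $e$,*
$$D_j:=\mathrm{Ent}(\omega)-\sum_e\mathrm{Ent}(X_e\mid\omega^\circ,X_{-e})\le C\beta j^{r-1}\kappa_j.$$

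**Lemma 4.** *For $d\le i\le j$,*
$$0\le f_j-f_{j+1}\le C\beta\kappa_j/j^2,\tag{2}$$
$$\tbinom nr(f_n-f_N)\le C\Lambda\kappa_n,\tag{3}$$
$$KL(P_j{\downarrow}[i]\,\|\,P_i)\le\tbinom ir(f_i-f_j).\tag{4}$$

*Proof.* Let $\omega\sim P_j$ and $\bar h=\mathbb E\,h(\omega_{[d]})$, so that $f_j=\bar h+\mathrm{Ent}(\omega)/\binom jr$. The divergence in (4) equals $\binom ir(f_i-\bar h)-\mathrm{Ent}(\omega_{[i]})$. A random $i$-set contains the constants of any given atom with probability at least $\binom ir/\binom jr$. Shearer's inequality and exchangeability give (4), and hence the first inequality in (2).

For the second, extend $\omega$ to $[j+1]$ by duplicating the constant $j$. Given $\omega_{[j-1]}$, draw an independent copy of the atoms containing $j$, and rename $j$ to $j+1$ in the copy. Make all atoms containing both constants false. On each $d$-set that does not contain both, $h$ has mean $\bar h$. By the chain rule and exchangeability, the added entropy is
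$$\mathrm{Ent}(\omega\mid\omega_{[j-1]})\ge\sum_{e\ni j}\mathrm{Ent}(X_e\mid\omega^\circ,X_{-e})=\frac rj\big(\mathrm{Ent}(\omega)-D_j\big).$$
The Gibbs principle on $[j+1]$ now gives
$$f_{j+1}\ge\Big(1-\frac{d(d-1)}{j(j+1)}\Big)\bar h+\Big(1-\frac{r(r-1)}{j(j+1)}\Big)\frac{\mathrm{Ent}(\omega)}{\binom jr}-\frac{rD_j}{j\binom{j+1}r}.$$
Lemma 3 yields (2). Finally, (3) follows from $\sum_{j=n}^{N-1}\kappa_j/j^2\le C\min(m,n)\,\kappa_n/n^2$. ∎

## 6 Domain-Size Generalization

Inequality (4) controls the mean of the log-ratio. To control the log-ratio itself, we regard it as a function of the set of observed constants.

Let $\omega\sim P_N$, and let $S$ be an independent uniform $n$-subset of $[N]$. Fix $t\ge0$, and call an event *likely* if its probability is at least $1-Ce^{-t}$. For $|T|\ge d$, put
$$\ell(T)=\log P_N(\omega_T)-\log P_{|T|}(\omega_T),$$
where $P_N(\omega_T)$ is a marginal probability.

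Order the sites, and let $\tau_e=\log P_N(X_e\mid\omega^\circ,X_{<e})$. Changing one site changes $H$ by $O(\beta)$, so $|\tau_e|\le C\beta$. For a $d$-set $c$, let $\psi(c)$ be
$$\tbinom dr^{-1}\sum_{e\subseteq c}\tau_e-h(\omega_c)$$
minus the average of this expression over $\langle N\rangle^d$. Define
$$W(T)=\gamma_{|T|}\sum_{c\subseteq T}\psi(c),\qquad x_v=W([N]\setminus\{v\})=-\gamma_{N-1}\sum_{c\ni v}\psi(c).$$
Then $|\psi|\le C\beta$, $W([N])=0$, $\sum_vx_v=0$ and $|x_v|\le C\beta N^{r-1}$. We abbreviate
$$K=\Lambda(\kappa_n+t),\qquad \xi=\beta N^{r-2}(\kappa_N+t).$$

**Proposition 1.** *The following events are likely.*

*(a) $\ell(S)\le W(S)+CK$. If $m\le n$, then $\ell(T)\le W(T)+CK$ for all $T\supseteq S$ simultaneously.*

*(b) $x_v\ge-C\xi$ for all $v$.*

*Proof.* Let $R(T)=\exp\sum_{e\subseteq T}\tau_e$ and $L=-\log P_N(\omega^\circ)\ge0$. For $|T|=j$ and $\theta_j=\binom jr/\binom Nr$, we have
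$$\log\frac{R(T)}{P_j(\omega_T)}=W(T)+\tbinom jr(f_j-f_N)+\theta_jL.\tag{5}$$
Indeed, the left side equals $W(T)+\binom jr(a+f_j)$, where $a$ is the average subtracted in $\psi$. For $T=[N]$ it equals $L$, which determines $a$.

Let $\mu$ be any distribution on worlds over $T$. Then
$$\mathbb E\Big[\frac{\mu(\omega_T)}{R(T)}\,\Big|\,\omega^\circ\Big]=\sum_X\mu(\omega_T)\prod_{e\not\subseteq T}e^{\tau_e}.$$
Sum out the sites not contained in $T$, from last to first, and then the other sites. What remains is the $\mu$-probability of the lower part $\omega_T^\circ$. Counting lower parts, we obtain
$$\mathbb E\frac{\mu(\omega_T)}{R(T)}\le1,\qquad \mathbb E\frac{e^L\mu(\omega_T)}{R(T)}\le e^{C(N-j)N^{r-2}},\qquad \mathbb Ee^L\le e^{CN^{r-1}}.\tag{6}$$

For (a), let $\mu$ be the marginal of $P_N$, so that $\ell(T)$ is $\log(\mu(\omega_T)/R(T))$ plus the quantity in (5). If $m>n$, Markov's inequality makes it likely that $\log(\mu(\omega_S)/R(S))\le t$ and $\theta_nL\le Cn^{r-1}+t$. Now apply (3).

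If $m\le n$, use the middle bound in (6) and a union bound over the $2^m$ sets $T\supseteq S$. It is likely that all of them satisfy
$$\log(\mu(\omega_T)/R(T))\le -L+CmN^{r-2}+t.$$
Here $mN^{r-2}\le C\Lambda$ and $\binom jr(f_j-f_N)\le C\Lambda\kappa_n$, since $N\le2n$. As $\theta_j\le1$, (a) follows.

For (b), take $T=[N]\setminus\{v\}$ and $\mu=P_{N-1}$ in the middle bound. It is likely that, for all $v$, the left side of (5) is at least $L-CN^{r-2}-\log N-t$. Now apply (2). ∎

**Proposition 2.** *Let $\pi=n/N$ and $\alpha=\pi^{d-1}\gamma_n/\gamma_{N-1}$. It is likely that*
$$W(S)\le\alpha\sum_{v\notin S}x_v+CK.$$

*Proof.* Fix $\omega$. Put $\zeta_v=\mathbf 1\{v\in S\}-\pi$ and $\nu=N\pi(1-\pi)=nm/N$, so that $\Lambda=\beta n^{r-2}\nu$. Expand
$$W(S)=\gamma_n\sum_c\psi(c)\prod_{v\in c}(\pi+\zeta_v)$$
by degree in $\zeta$. The constant term vanishes, and the linear term is $\alpha\sum_{v\notin S}x_v$. The part $W_k$ of degree $k\ge2$ has coefficients $O(\beta n^{r-k})$.

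Let $p$ be the least even integer with $p\ge t+\log(4n+2)$. It suffices to show that $|W_k|\le C\Lambda p$ is likely. If $p>\nu$, this always holds, because $\sum_v|\zeta_v|=2\nu$ and $\nu\le n$.

Suppose that $p\le\nu$. First let each constant belong to $S$ independently with probability $\pi$. Then $\mathbb E\zeta_v=0$, and $|\mathbb E\zeta_v^i|\le\nu/N$ for $i\ge2$. Expand $W_k^p$ and partition the $kp$ factors of each monomial according to their index. Only partitions with $b\le kp/2$ blocks contribute. There are at most $b^{kp}/b!\le e^{kp}(kp)^{kp-b}$ partitions with $b$ blocks. Therefore
$$\mathbb EW_k^p\le(C\beta n^{r-k})^p\sum_{b\le kp/2}(kp)^{kp-b}\nu^b\le\big(C\beta n^{r-k}(p\nu)^{k/2}\big)^p\le(C\Lambda p)^p.$$
So $|W_k|\le C\Lambda p$ fails with probability at most $e^{-p}$.

The binomial variable $|S|$ has mode $n$, and is at most $2n$ with probability at least $1/2$. Hence $\Pr(|S|=n)\ge1/(4n+2)$. Conditioning on this event completes the proof. ∎

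When $m$ is small, a few large values $x_v$ could spoil the linear term. The next proposition lets us treat those constants separately.

**Proposition 3.** *Let $m\le n$. It is likely that, for all $T$ with $|T|>n$ and all $v\in T$,*
$$\ell(T\setminus\{v\})\le\ell(T)+C(\Lambda+\xi).$$

*Proof.* First take $T=[N]$, where $\ell(T)=0$. We have
$$\mathbb Ee^{\ell([N]\setminus\{v\})}=\frac{Z_{N-1}}{Z_N^2}\sum e^{H(\omega_1)+H(\omega_2)-H(\omega_0)},$$
where the sum is over $\omega_0\in\Omega^{(N-1)}$ and pairs of extensions $\omega_1,\omega_2\in\Omega^{(N)}$. Glue each pair into a world on $N+1$ constants, making the atoms that contain both new constants false. This map is injective, so Lemma 2 bounds the sum by $Z_{N+1}e^{C\beta N^{r-2}}$. By (2),
$$\log(Z_{N-1}Z_{N+1}/Z_N^2)\le C\beta N^{r-2}\kappa_N.$$
It is therefore likely that $\ell([N]\setminus\{v\})\le C\xi$ for all $v$.

For general $T$ of size $j$, the difference $\ell(T\setminus\{v\})-\ell(T)$ equals
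$$-\log P_N(\omega_T\mid\omega_{T\setminus\{v\}})+\big[H(\omega_T)-H(\omega_{T\setminus\{v\}})\big]-\log\frac{Z_j}{Z_{j-1}}.$$
We show that each of the three terms exceeds its value at $T=[N]$ by at most $C(\Lambda+\xi)$.

For the first term, let $Y$ consist of the atoms over $T$ that contain $v$. The $d$-sets that contain $v$ and leave $T$ contribute at most $C\beta mN^{r-2}\le C\Lambda$ to $H$. Hence changing the atoms that are not over $T$ changes $P_N(Y\mid\text{all other atoms})$ by a factor at most $e^{C\Lambda}$. Averaging over those atoms gives
$$P_N(Y\mid\omega_{T\setminus\{v\}})\ge e^{-C\Lambda}P_N(Y\mid\text{all other atoms})\ge e^{-C\Lambda}P_N(\omega\mid\omega_{[N]\setminus\{v\}}).$$

For the second term, apply Lemma 2 at most $m$ times. For the third, (2) gives
$$\log\frac{Z_j}{Z_{j-1}}=\tbinom{j-1}{r-1}f_j-\tbinom{j-1}r(f_{j-1}-f_j)=\tbinom{N-1}{r-1}f_N+O(\Lambda+\xi).\qquad∎$$

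We can now prove the main result.

**Theorem 1.** *For every MLN $\Phi$ and all $n\ge d$, $m\ge1$ and $t\ge0$, the inequalities*
$$\Delta_t^{-1}\,P^{(n)}_{\Phi^*}(\omega)\ \le\ P_\Phi^{(n+m)}{\downarrow}[n]\,(\omega)\ \le\ \Delta_t\,P^{(n)}_{\Phi^*}(\omega)$$
*hold on a set of worlds of $Q$-probability at least $1-e^{-t}$, where*
$$\log\Delta_t=C\beta\,\frac m{n+m}\,n^{r-1}\Big(\min\{\beta\log n,\sqrt{n\log n}\}+t\Big).$$

*Proof.* The world $\omega_S$ has law $Q$, and $\mathbb Ee^{-\ell(S)}=1$. So $\ell(S)\ge-t$ is likely. By Lemma 1, it remains to show that $\ell(S)\le CK$ is likely. Increasing $t$ by a constant then gives the stated probability. We work on the events of Propositions 1–3.

*Case $m>n$.* We have $\alpha\le C(n/N)^{r-1}$ and $\kappa_N/N\le C\kappa_n/n$. By Proposition 1(b),
$$\alpha\sum_{v\notin S}x_v=-\alpha\sum_{v\in S}x_v\le C(n/N)^{r-1}n\xi\le CK.$$
Propositions 2 and 1(a) give $\ell(S)\le CK$.

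*Case $m\le n$.* Here $m\xi\le CK$. Put $y_v=\min\{x_v^+/\Lambda,1\}$. Since $\sum_vx_v=0$, Proposition 1(b) gives $\sum_vy_v\le CN\xi/\Lambda$. Sampling without replacement has no larger exponential moments than sampling with replacement [11]. So for such $\omega$,
$$\mathbb E_S\exp\sum_{v\notin S}y_v\le\Big(\frac1N\sum_ve^{y_v}\Big)^m\le e^{Cm\xi/\Lambda}.$$
Hence it is likely that $\Lambda\sum_{v\notin S}y_v\le CK$.

Let $B=\{v\notin S:x_v>\Lambda\}$ and $T=S\cup B$. The last bound gives
$$|B|\Lambda\le CK,\qquad\sum_{v\notin T}x_v\le CK.$$
By Lemma 2, adding $v$ to any set of size at least $n$ changes $W$ by $-x_v+O(\Lambda)$. Also $\alpha=1+O(m/N)$, so $(\alpha-1)x_v=O(\Lambda)$. With Proposition 2, we get
$$W(T)\le\alpha\sum_{v\notin T}x_v+C|B|\Lambda+CK\le CK.$$
Proposition 1(a) gives $\ell(T)\le CK$. Finally, remove the elements of $B$ one at a time. By Proposition 3,
$$\ell(S)\le\ell(T)+C|B|\Lambda+Cm\xi\le CK.\qquad∎$$

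For $k\ge2$, the inner sum in (1) has order $nmN^{k-2}$. Suppose that the formulas with at least $r$ variables account for a fixed fraction of $\beta$. Then $\log\Delta/\log\Delta_t$ has order at least $(N/n)^{r-1}\,n/(\kappa_n+t)$, however large the weights are. When all weights are very close to zero, (1) can still be the smaller bound.

**Corollary 1.** *Theorem 1 holds with the unchanged MLN $\Phi$ in place of $\Phi^*$ if $\log\Delta_t$ is increased by*
$$\sum_{k>r}\delta_k\sum_{i=r}^{k-1}\frac{\binom ir}{\binom kr}\binom ni\binom m{k-i}.$$

*Proof.* We have $|\log P^{(n)}_{\Phi^*}-\log P^{(n)}_\Phi|\le\sum_{k>r}\delta_k\binom nk(s_k-1)$. Counting pairs $e\subseteq c$ with $e\in\langle n\rangle^r$ and $c\in\langle N\rangle^k$ gives $\binom kr\binom nks_k=\sum_i\binom ir\binom ni\binom m{k-i}$. ∎

The tuples with fewer than $r$ observed constants dominate (1) for large $m$. They do not appear in this sum.

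**Theorem 2.**
$$KL\big(P_\Phi^{(n+m)}{\downarrow}[n]\,\big\|\,P^{(n)}_{\Phi^*}\big)\le C\Lambda\kappa_n\le C\beta^2\,\frac m{n+m}\,n^{r-1}\log n.$$

*Proof.* Combine (3), (4) and Lemma 1. ∎

The next consequence concerns learning, and does not assume that the data come from an MLN.

**Corollary 2.** *For every $\omega\in\Omega^{(N)}$,*
$$\left|\frac{\log P^{(N)}_\Phi(\omega)}{\binom Nr}-\mathbb E_S\frac{\log P^{(n)}_{\Phi^*}(\omega_S)}{\binom nr}\right|\le C\beta^2\,\frac mN\,\frac{\log n}n.$$

*Proof.* With $P_n$ in place of $P_{\Phi^*}^{(n)}$, the difference is exactly $f_n-f_N$. Apply (3) and Lemma 1. ∎

On $j$ constants, a DA-MLN [17] divides the weight of a $k$-variable formula by $j^{k-l}$, where $l\le r$ is the least number of distinct variables in one of its atoms.

**Corollary 3.** *Let $\tilde P^{(j)}$ be the distributions of a fixed DA-MLN. Theorems 1 and 2 hold for $\tilde P^{(N)}{\downarrow}[n]$ and $\tilde P^{(n)}$, with $\beta$ replaced by $1$ and $C$ depending on the DA-MLN.*

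*Proof.* Split each formula into formulas with $k'\le k$ distinct variables. In the function $h$ that Lemma 1 assigns to size $j$, each has a coefficient proportional to $j^{l-k}\binom j{k'}/\binom jr$. This is a bounded rational function of $j\ge d$. So the strength is bounded, and the coefficients at sizes $n$ and $N$ differ by $O(1/n-1/N)$. Hence $|\log\tilde P^{(n)}-\log P_n|=O(\frac mNn^{r-1})$. ∎

This includes the dense ERGMs of [4]: encode an undirected edge as $R(x,y)\leftrightarrow\neg R(y,x)$, so that all graphs have equally many encodings.

## 7 Tightness

We now show that the rate is optimal in both domain sizes. The example has two phases. They are equally probable on $N$ constants, but one of them is very improbable on $n$ constants.

**Theorem 3.** *For every $r\ge2$ there are $c,\beta_0,n_0>0$ with the following property. For all $n\ge n_0$ and $m\ge1$, some MLN with one unary predicate, one $r$-ary predicate, $d=r+1$ and $\beta\le\beta_0$ satisfies*
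$$KL(Q\,\|\,P^{(n)}_{\Phi^*})\ge c\,\frac m{n+m}\,n^{r-1}\log n.$$
*Moreover, $\log(Q/P^{(n)}_{\Phi^*})$ exceeds the same quantity with $Q$-probability at least $1/4$.*

*Proof.* Let $\Sigma$ be a sum of $k\ge2$ independent uniform signs, and put
$$\lambda(k)=\log\mathbb E\exp\frac{\Sigma^2-k}{2(k-1)}\in[0,k/2].$$
This is the log-partition function of a critical Curie–Weiss model. The usual Gaussian linearization of the square gives
$$\lambda(k)=\frac12\log\frac{k-1}{2\pi}-\frac k{2(k-1)}+\log\int_{\mathbb R} e^{-(k-1)(x^2/2-\log\cosh x)}\cosh x\,dx.$$
Since $0\le x^2/2-\log\cosh x\le x^4/12$, the integral decreases in $k$ and is at least $k^{-1/4}/C$. Therefore
$$\lambda(k)\ge\tfrac14\log k-C,\qquad\lambda(k+m)\le\lambda(k)+2m/k.\tag{7}$$

Write $k_j=j-r+1$ and $\bar x=(x_1,\dots,x_{r-1})$. Set $a=1/(2(N-r))$ and $\varepsilon=\lambda(k_N)/k_N$. For a constant $J$ chosen below, let $\Phi$ be
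$$\begin{aligned}
a&\quad U(x_1)\wedge\big(R(\bar x,y)\leftrightarrow R(\bar x,z)\big)\\
-a&\quad U(x_1)\wedge\neg\big(R(\bar x,y)\leftrightarrow R(\bar x,z)\big)\\
-\varepsilon&\quad U(x_1)\wedge\dots\wedge U(x_r)\\
J&\quad\textstyle\bigwedge_{i\le r}\big(U(x_1)\leftrightarrow U(x_i)\big).
\end{aligned}$$
Its strength is bounded in terms of $r$ and $J$. Rescaling replaces $a$ by $1/(2(n-r))$.

Given $U$, the rows $R(\bar x,\cdot)$ are independent. Under $\Phi$ at size $j=N$, and under $\Phi^*$ at size $j=n$, the log-odds of "$U$ is true everywhere" against "$U$ is false everywhere" are therefore
$$\mathcal O_j=r!\tbinom jr\big(\lambda(k_j)/k_j-\varepsilon\big).$$
Thus $\mathcal O_N=0$. For large $n$, (7) gives
$$\mathcal O_n\ge r!\tbinom nr\frac{m\,(\lambda(k_n)-2)}{k_nk_N}\ge\frac1C\,\frac mN\,n^{r-1}\log n.$$

Consider an assignment to $U$ on $[N]$ whose minority value occurs $i\ge1$ times. It violates at least $iN^{r-1}/C$ groundings of the last formula. Flipping these $i$ values changes the log-weight from the other formulas by at most $CiN^{r-1}$. For a large enough constant $J$, the assignment is thus at most $e^{-3iN}$ times as probable as either constant assignment. There are at most $2N^i$ such assignments, and $\sum_{i\ge1}2N^ie^{-3iN}\le1$. So each constant assignment has probability at least $1/3$.

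Let $\mathcal A$ be the event that $U$ is false throughout $[n]$. Then $Q(\mathcal A)\ge1/3$ and $P^{(n)}_{\Phi^*}(\mathcal A)\le e^{-\mathcal O_n}$. By data processing, the divergence is at least $\mathcal O_n/3-\log2$. The part of $\mathcal A$ on which the log-ratio is at most $\mathcal O_n/2$ has $Q$-probability at most $e^{-\mathcal O_n/2}$. Both claims follow, because $\mathcal O_n\ge(\log n)/C$. ∎

## 8 Conclusion

For MLNs of bounded strength with rescaled weights, the worst-case loss from ignoring $m$ constants has order $\frac m{n+m}n^{r-1}\log n$, both on average and on typical worlds. The loss per observed site is thus $O(\log n/n)$, however large the unobserved domain is. This guarantee does not require shrinking the interactions to zero, and it applies to every DA-MLN. We have not determined the optimal dependence on the strength $\beta$.

## Appendix

*Proof of Lemma 3.* Since $\mathrm{Ent}(\omega^\circ)\le Cj^{r-1}$, we may condition on a value of $\omega^\circ$ and bound the dual total correlation
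$$D=\mathrm{Ent}(X)-\sum_e\mathrm{Ent}(X_e\mid X_{-e}).$$
We prove that
$$D\le C\beta^2j^{r-1}\log j.\tag{8}$$
Trivially $D\le Cj^r$, and the geometric mean of these two bounds gives the other branch of $\kappa_j$. The trivial bound also lets us assume that $\beta^2\le j$.

Identify the letters of $A$ with the basis vectors of $\mathbb R^A$. Let $\mathcal P$ be the product, over all sites, of the probability simplex on $A$, with the Euclidean norm. On its vertices, $H$ agrees with the polynomial
$$F(u)=\gamma_j\sum_{\alpha\in\Omega^{(d)}}h(\alpha)\sum_{c\in\langle j\rangle^d}\mathbf 1\{\omega_c^\circ=\alpha^\circ\}\prod_{I\in\langle d\rangle^r}u_{c_I}(\alpha_I).$$
Here $c_I$ is the subtuple of $c$ in positions $I$, and $\alpha_I$ is the letter of $\alpha$ at site $I$.

Let $g=\nabla F$, and let $\sigma$ be the sitewise softmax. The Hessian of log-sum-exp has norm at most $1$. Hence $\sigma$ is $1$-Lipschitz, and $KL(\sigma(y)\|\sigma(z))\le\frac12\|y-z\|^2$ at each site.

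**Step 1: the gradient is Lipschitz in a weak seminorm.** Write $e^{(i)}$ for $e$ with its $i$-th entry deleted. Fix a symmetric $\frac12$-net of the unit sphere of $\mathbb R^{[j]^{r-1}}$ with at most $2\cdot5^{j^{r-1}}$ points. Let $V$ consist of the vectors supported on a single letter $a$ and given by
$$v_e(a)=j^{-1/2}\lambda(e^{(i)})\prod_{k\le r}\chi_k(e^{(k)}),$$
where $i\in[r]$, $\lambda$ is in the net, and $\chi_k:[j]^{r-1}\to\{0,1\}$. Then $0\in V$ and $\log|V|\le Cj^{r-1}$. Each $v\in V$ has $\|v\|\le1$ and $\|v\|_\infty\le j^{-1/2}$.

Put $\|y\|_V=\max_{v\in V}\langle v,y\rangle$. By the net property and multilinearity, every real $\lambda$ and all $[0,1]$-valued $\chi_k$ satisfy
$$\Big|\sum_ey_e(a)\lambda(e^{(i)})\prod_k\chi_k(e^{(k)})\Big|\le2\sqrt j\,\|\lambda\|\,\|y\|_V.\tag{9}$$
We claim that, for some $1\le b\le C\beta$,
$$\|g(u)-g(u')\|\le b\|u-u'\|_V\qquad(u,u'\in\mathcal P).\tag{10}$$

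Let $y=u-u'$, and let $z$ be arbitrary. By telescoping, $\langle z,g(u)-g(u')\rangle$ is a combination, with coefficients $O(\beta j^{r-d})$, of $O(1)$ sums
$$\sum_cy_{c_I}(a)\,z_{c_J}(a')\,\vartheta(c),\qquad I\ne J.$$
Here $\vartheta$ is a product of $[0,1]$-valued factors, none of which depends on all positions of $I$.

Choose a position in $I\setminus J$, say the $i$-th position of $I$, and fix the entries of $c$ outside $I$. The condition that $c$ be increasing becomes a product of conditions on single entries of the site $e=c_I$. As $r\ge2$, the sum over $e$ has the form (9), with $\lambda(e^{(i)})=z_{c_J}(a')$, read as zero if $c_J$ is not increasing.

There are at most $j^{d-r}$ choices of the fixed entries, and their values $\|\lambda\|^2$ add up to at most $j^{d-r-1}\|z\|^2$. By Cauchy–Schwarz, the whole sum has absolute value at most $2j^{d-r}\|y\|_V\|z\|$. This proves (10).

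**Step 2: the gradient is usually near a small set.** Let $p_e$ be the conditional law of $X_e$ given $X_{<e}$. Its conditional law given $X_{-e}$ is $q_e$, where $q=\sigma(g(X))$. Put $\rho=\|q-p\|$ and $\eta=\|X-p\|_V$.

By the chain rule, $D=\sum_e\mathbb E\,KL(q_e\|p_e)$. The Azuma–Hoeffding inequality gives $\Pr(\langle v,X-p\rangle>x)\le e^{-x^2}$ for $v\in V$ and $x>0$. Pinsker's inequality and a union bound now yield
$$\mathbb E\rho^2\le2D,\qquad\mathbb E\eta^2\le\log|V|+1.\tag{11}$$

We approximate $g(X)$ in rounds. Let $R_i=2^{-i}\sqrt{2\binom jr}$ and $R_*=\rho+2b\eta+1$, and fix $u_0\in\mathcal P$. Round $i$ starts with $\|u_i-q\|\le R_i$ and $\rho\le R_i$. These hold for $i=0$, because $R_0$ bounds the diameter of $\mathcal P$.

Put $s=R_i/(12b)$ and start from $u=u_i$. While some $v\in V$ has $\langle v,p-u\rangle>s$, replace $u$ by the projection of $u+sv$ onto $\mathcal P$. Each step lowers $\|p-u\|^2$ by at least $s^2$. Since $\|p-u_i\|\le2R_i$, there are at most $(24b)^2$ steps. At the end $\|p-u\|_V\le s$, so (10) gives
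$$\|g(u)-g(X)\|\le b\eta+R_i/12.$$
If $R_{i+1}\ge R_*$, the right side is at most $R_{i+1}$, and we start the next round with $u_{i+1}=\sigma(g(u))$. Otherwise we output $g(u)$, which is within $\rho/6+2b\eta+1$ of $g(X)$.

There are $O(\log j)$ rounds, and the output is determined by the vectors chosen in each round. Let $\Gamma$ be the set of possible outputs. By counting and by (11),
$$\log|\Gamma|\le C\beta^2j^{r-1}\log j,\qquad \mathcal E:=\mathbb E\,\mathrm{dist}(g(X),\Gamma)^2\le D/6+C\beta^2j^{r-1}.\tag{12}$$

**Step 3: a noisy gradient makes the sites nearly independent.** Let $\Theta=g(X)+G$, where $G$ is an independent standard Gaussian vector. Subadditivity of entropy, and the fact that conditioning reduces it, give
$$D\le I(X;\Theta)+\sum_eI(X_e;X_{-e}\mid\Theta).\tag{13}$$
The mutual information $I(X;\Theta)$ is at most the mean divergence of the law of $\Theta$ given $X$ from any fixed law. Taking the uniform mixture of standard Gaussians centred on $\Gamma$, we get
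$$I(X;\Theta)\le\log|\Gamma|+\mathcal E/2.$$

Let $\hat g$ and $g_0$ be the points of $\Gamma$ nearest to $\Theta$ and to $g(X)$, respectively. Then
$$\|\hat g-g(X)\|^2\le\|g_0-g(X)\|^2+2\langle G,\hat g-g_0\rangle.$$
For fixed $z$, the variable $\exp(\frac12\langle G,z\rangle-\frac18\|z\|^2)$ has mean $1$. Summing over $z\in\Gamma-g(X)$ and applying Jensen's inequality gives
$$\mathbb E\langle G,\hat g-g(X)\rangle\le\tfrac14\mathbb E\|\hat g-g(X)\|^2+2\log|\Gamma|.$$
Also $\mathbb E\langle G,g_0-g(X)\rangle=0$. Hence $\mathbb E\|\hat g-g(X)\|^2\le2\mathcal E+8\log|\Gamma|$.

Let $z_{e,a}$ be the change in $g(X)$ when $X_e$ is set to $a$. By (10), $\|z_{e,a}\|^2\le4b^2/j\le C$. By Bayes' rule, the law of $X_e$ given $(X_{-e},\Theta)$ is $\sigma(g_e(X)+\epsilon_e)$, where
$$\epsilon_e(a)=\langle G,z_{e,a}\rangle-\tfrac12\|z_{e,a}\|^2.$$
In particular, $\mathbb E\|\epsilon_e\|^2\le C\beta^2/j$. Since $\sigma(\hat g_e)$ depends only on $\Theta$,
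$$I(X_e;X_{-e}\mid\Theta)\le\mathbb E\,KL\big(\sigma(g_e(X)+\epsilon_e)\,\|\,\sigma(\hat g_e)\big)\le\mathbb E\|g_e(X)-\hat g_e\|^2+C\beta^2/j.$$

Substituting these bounds into (13) and using (12), we obtain
$$D\le9\log|\Gamma|+\tfrac52\mathcal E+C\beta^2j^{r-1}\le\tfrac5{12}D+C\beta^2j^{r-1}\log j.$$
This proves (8). ∎
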